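# A short proof of corrected convergence rates for SIMULE by clipping

Claude

*Autonomous unpublished manuscript*

**Abstract** SIMULE estimates $K$ sparse precision matrices of size $p\times p$ as sums of a shared part and individual parts. Its main theorem (Wang, Singh and Qi 2017, Theorem 4) asserts an entrywise error of order $\sqrt{\log(Kp)/n_{tot}}$, where $n_{tot}$ is the total sample size. We show that this is false in general, for SIMULE and for every other estimator. We then give a short proof of a corrected theorem in which the smallest sample size $n$ replaces $n_{tot}$. The proof covers all three norms, both tail conditions and every weight $\varepsilon>0$ on the shared part. Its deterministic part is one clipping inequality, used twice. Under exponential tails it also recovers the printed entrywise and spectral bounds exactly when $\varepsilon\ge1$ and $n_{tot}\le 62500\,n$.

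**Keywords** Precision matrix · Multi-task learning · Constrained $\ell_1$ minimization

## List of symbols

| Symbol | Meaning |
|---|---|
| $K,\ p$ | Numbers of tasks and of variables, with $Kp\ge2$ |
| $n_i,\ n,\ n_{tot}$ | Sample size of task $i$, $\min_i n_i$, and $\sum_i n_i$ |
| $\rho$ | $\sqrt{\log(Kp)/n}$ |
| $\Sigma^{(i)},\ \Omega^{(i)}$ | True covariance and precision matrices |
| $\hat\Sigma^{(i)},\ \hat\Omega^{(i)}$ | Sample covariance matrix and SIMULE estimate |
| $\mathbf E$ | Block-diagonal matrix with blocks $\hat\Omega^{(i)}-\Omega^{(i)}$ |
| $\lambda,\ \varepsilon$ | Positive tuning parameters |
| $\kappa,\ \bar\varepsilon$ | $1+2/\varepsilon$ and $\min(\varepsilon,1)$ |
| $c_q$ | $2(1+2^{1-q}+3^{1-q})$ |

## 1 Introduction

The graph of a Gaussian graphical model is the support of its precision matrix. When the same variables are measured in several contexts, one wants to know which edges are common and which belong to a single context. Wang, Singh and Qi (2017), cited below as WSQ, introduced SIMULE for this purpose. It is a multi-task version of the CLIME estimator of Cai, Liu and Luo (2011).

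The main theorem of WSQ bounds the error of SIMULE in the entrywise, spectral and Frobenius norms. This paper gives a simpler proof. The printed statement cannot be proved in full generality, because it is false, so we also correct it and show why the corrections are needed.

- *Short proof.* One inequality for the clipped solution (Lemma 1) controls both its $\ell_1$ norm and its sparsity. It applies to the coupled program directly and loses no factor of $K$.
- *Corrected rate.* The bounds hold with $n$ in place of $n_{tot}$, with constants that depend on $\varepsilon$ when $\varepsilon<1$ (Theorem 2). For fixed $\varepsilon$ and bounded $n_{tot}/n$, this is the rate asserted in WSQ.
- *Original constants.* In a large explicit range we recover the constants of WSQ (Corollary 1). The case $K=\varepsilon=1$ gives the CLIME rates.
- *Necessity.* No estimator attains the printed rate uniformly in $K$, and SIMULE can be inconsistent when $\varepsilon$ is too small (Theorem 3).

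## 2 Method: SIMULE

For vectors and matrices, $\|\cdot\|_\infty$ is the largest absolute entry. For a matrix, $\|\cdot\|_{L_1}$ is the largest $\ell_1$ norm of a column, $\|\cdot\|_2$ is the spectral norm and $\|\cdot\|_F$ is the Frobenius norm.

Task $i$ supplies $n_i\ge2$ independent copies of a vector $X^{(i)}\in\mathbb R^p$. The sample covariance matrix $\hat\Sigma^{(i)}$ has divisor $n_i-1$; the proofs also work with divisor $n_i$. This matrix is translation invariant, so we take $\mathbb EX^{(i)}=0$.

For each column $j$, SIMULE solves

$$
\min_{b_1,\dots,b_K,z\in\mathbb R^p}\ \sum_{i=1}^K\|b_i-z\|_1+\varepsilon K\|z\|_1
\quad\text{subject to}\quad \|\hat\Sigma^{(i)}b_i-e_j\|_\infty\le\lambda\ \text{ for all } i. \tag{1}
$$

This is Eq. (8) of WSQ, with shared part $z$ and individual parts $b_i-z$. Our results apply to every minimizer.

The vectors $b_i$ obtained for $j=1,\dots,p$ form the columns of a matrix. Of its entries $(k,j)$ and $(j,k)$, one of smaller magnitude is placed in both positions. The result is $\hat\Omega^{(i)}$. This is the CLIME symmetrization, which WSQ adopt. Their displayed formula for it is misprinted, since it would erase the diagonal.

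## 3 Related work

### 3.1 Earlier proofs

WSQ follow the argument of Cai, Liu and Luo (2011), which is the closest earlier work and the simplest earlier proof that we know. The same passage from entrywise to operator norms underlies Cai, Liu and Zhou (2016). We retain the plan of that argument: the truth is feasible, feasibility gives an entrywise bound, and sparsity gives the other bounds. Truncation for heavy tails also comes from there. Table 1 shows what changes.

**Table 1** The steps of the two proofs

| Step | CLIME argument, as used in WSQ | This paper |
|---|---|---|
| Coupling of tasks | Block reformulation and reduction to CLIME | Lemma 1 |
| Entrywise bound | Chain of residual estimates | Lemma 1 and one identity |
| Column sums | Hard-threshold split of the error, a cone inequality and three indicator sums | Lemma 1 again |
| Concentration | Four tail bounds: products and sample means, in each of two cases | Bernstein's inequality, once in each case |

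Two steps in WSQ are invalid.

1. Their Section 7.3 treats an entry of the block covariance matrix as an average of $n_{tot}$ identically distributed terms. An entry of block $i$ involves only $n_i$ observations.
2. The passage from their Eq. (15) to Eq. (16) drops the penalty on the shared part. For $\varepsilon<1$ this changes the optimization problem.

We know of no published correction.

### 3.2 Other joint estimators and borrowed tools

Lee and Liu (2015) earlier used common and unique components in a different constrained $\ell_1$ program. Cai, Li, Liu and Xie (2016) use a weighted $\ell_\infty/\ell_1$ program. Penalties like that in (1) appear in regression in Ollier and Viallon (2014). Honorio, Jaakkola and Samaras (2012) prove information-theoretic lower bounds for multi-task graph recovery.

Our elementary tools are known. The fact that soft thresholding at the noise level gives a value between zero and the truth is the shrinkage property used by Donoho (1995). The compatibility of soft thresholding with absolute-difference penalties is used for the fused lasso by Friedman et al. (2007). Theorem 3(a) is a standard application of Fano's inequality. What we add is Lemma 1, its double use, and the counterexamples to the printed theorem.

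## 4 Theoretical analysis

### 4.1 Conditions and the printed claim

Fix $0\le q<1$, with the convention $0^0=0$. As in WSQ, every $\Omega^{(i)}$ is assumed to lie in

$$
\mathcal U=\Big\{\Omega\succ0:\ \|\Omega\|_{L_1}\le M,\ \ \max_j\sum_k|\Omega_{kj}|^q\le s_0\Big\}.
$$

We consider two tail conditions, each required for all $i$ and $j$.

**(C1)** $\mathbb E\exp\{\eta (X^{(i)}_j)^2\}\le C$ for some $0<\eta<1/4$. WSQ also assume $\log p\le\eta n_i$, which we do not need.

**(C2)** $p\le c_1n_i^\gamma$ and $\mathbb E|X^{(i)}_j|^{4\gamma+4+\delta}\le C$ for some $c_1,\gamma,\delta>0$.

For $\tau_0>0$, put

$$
C_0=2\eta^{-2}(2+\tau_0+\eta^{-1}e^2C^2)^2,\qquad C_2=\sqrt{(5+\tau_0)(\theta_0+1)},\qquad \theta_0=\max_{i,j,k}\operatorname{Var}\big(X^{(i)}_jX^{(i)}_k\big).
$$

Write $\mathcal B(t,L)$ for the three bounds

$$
\|\mathbf E\|_\infty\le t,\qquad \|\mathbf E\|_2\le Ls_0t^{1-q},\qquad \frac1{Kp}\|\mathbf E\|_F^2\le Ls_0t^{2-q}.
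$$

Theorem 4 of WSQ claims $\mathcal B(4M\lambda,c_q)$ for every $\varepsilon$ in two cases:

- under (C1), with $\lambda=C_0M\sqrt{\log(Kp)/n_{tot}}$ and probability greater than $1-4p^{-\tau_0}$;
- under (C2), with $\lambda=C_2M\sqrt{\log(Kp)/n_{tot}}$ and probability $1-O(n_{tot}^{-\delta/8}+p^{-\tau_0/2})$.

This restatement repairs some misprints. Under (C2), the factor $M$ in $\lambda$, the definition of $\theta_0$ and the Frobenius exponent are those of Cai, Liu and Luo (2011). The printed Frobenius bounds also divide by $p$ instead of $Kp$ and omit a factor $C_0$ or $C_2$. The right scaling is seen from exact inputs $\hat\Sigma^{(i)}=\Sigma^{(i)}=I$ with $\lambda<1$: the estimate is $(1-\lambda)I$, so $\|\mathbf E\|_F^2=Kp\lambda^2$.

### 4.2 Convergence rates

For $0<t\le\infty$, let $P$ clip each coordinate to $[-t,t]$, and let $Tx=x-Px$ be soft thresholding. Both maps are nondecreasing in each coordinate and their sum is the identity. Hence

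$$
\|x-y\|_1=\|Px-Py\|_1+\|Tx-Ty\|_1. \tag{2}
$$

**Lemma 1** *Let $(b_1,\dots,b_K,z)$ solve (1), and let $w_1,\dots,w_K$ satisfy its constraints. Then, for every $0<t\le\infty$,*

$$
\max_i\|Pb_i\|_1\le\kappa R,\qquad\text{where } R=\max_i\|w_i-Tb_i\|_1 .
$$

*Proof* Compare the minimizer with $(w_1,\dots,w_K,Tz)$. By (2) and the triangle inequality,

$$
\varepsilon K\|Pz\|_1\le\sum_i\big(\|w_i-Tz\|_1-\|Tb_i-Tz\|_1\big)\le KR .
$$

Replacing only $b_i$ by $w_i$ shows that $\|b_i-z\|_1\le\|w_i-z\|_1$. By (2) again,

$$
\|Pb_i-Pz\|_1\le\|w_i-z\|_1-\|Tb_i-Tz\|_1\le R+\|Pz\|_1 .
$$

Thus $\|Pb_i\|_1\le R+2\|Pz\|_1\le(1+2/\varepsilon)R$. □

**Theorem 1** *If $\max_i\|\hat\Sigma^{(i)}-\Sigma^{(i)}\|_\infty\le d$ and $\lambda\ge Md$, then $\mathcal B(t,L)$ holds with*

$$
t=M(\lambda+\kappa Md),\qquad L=1+2^{1-q}\kappa. \tag{3}
$$

For $\varepsilon\ge1$ we have $\kappa\le3$, so $t\le4M\lambda$ and $L\le c_q$. These are the constants in Theorem 3 of WSQ. The next result is the corrected form of their main theorem.

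**Theorem 2** *Let $\varepsilon>0$ and $\lambda\ge Md$, with $d$ as below and $t,L$ as in (3).*

*(a) Under (C1), take $d=5C\eta^{-1}\sqrt{2+\tau_0}\,\rho$. Then $\mathcal B(t,L)$ holds with probability greater than $1-4(Kp)^{-\tau_0}$.*

*(b) Under (C2), take $d=C_2\rho$. Then $\mathcal B(t,L)$ holds with probability at least $1-O(Kn^{-\delta/8}+(Kp)^{-\tau_0/2})$. The implied constant depends only on $c_1,\gamma,\delta,C,\tau_0$.*

**Corollary 1** *The bounds $\mathcal B(4M\lambda,c_q/\bar\varepsilon)$ hold, with the probabilities of Theorem 2, in each of these cases:*

*(a) (C1) holds and $\lambda=C_0M\sqrt{\log(Kp)/N}$, where $0<N\le(250\bar\varepsilon)^2n$;*

*(b) (C2) holds, $\varepsilon\ge1$ and $\lambda=C_2M\rho$.*

In (a) one may take $N=n_{tot}$ whenever $n_{tot}\le(250\bar\varepsilon)^2n$. This gives the printed entrywise bound at the printed value of $\lambda$. If also $\varepsilon\ge1$, it gives the whole claim under (C1), as restated in Sect. 4.1.

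### 4.3 Why the corrections are needed

Let $\mathcal G$ be the family of independent centered Gaussian tasks whose precision matrices are diagonal, with diagonal entries in $[1,2]$. These matrices lie in $\mathcal U$ with $q=0$, $s_0=1$ and $M=2$. The tasks satisfy (C1) with $\eta=1/8$ and $C=2$. They satisfy the moment bound in (C2) uniformly, and $\theta_0\le2$.

**Theorem 3** *(a) Suppose $Kp\ge16$ and $n_1=\dots=n_K=n\ge\log(Kp)$. For every estimator there is a member of $\mathcal G$ under which its entrywise error is at least $\rho/2$ with probability at least $1/2$.*

*(b) Let $K=2$, $n_1=n_2=n$ and $p=4n+2$. Take Gaussian tasks with $\Omega^{(1)}=I$ and $\Omega^{(2)}=\operatorname{diag}(2,1,\dots,1)$, and take $\lambda$ as in Theorem 2(a). If $n\to\infty$ and $\varepsilon\sqrt n\to0$, then SIMULE satisfies $\mathbb P(\|\mathbf E\|_\infty\ge1/3)\to1$.*

Part (a) refutes both cases of the printed theorem. With equal sample sizes, that theorem promises on $\mathcal G$ an entrywise error of at most $16C_*\rho/\sqrt K$, where $C_*$ is $C_0$ or $C_2$ and is bounded independently of $K$. Fix $K$ so large that this is below $\rho/2$, and let $p=n\to\infty$. The promised probability tends to one, a contradiction. The misprints do not affect this: the printed $\theta_0$, which is the largest sample covariance entry, is also at most $2$ with probability tending to one.

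Part (b) shows that the constants must depend on $\varepsilon$. In the same example, Theorem 2(a) with $\lambda=Md$ gives entrywise consistency once $\varepsilon\sqrt{n/\log n}\to\infty$. So the threshold for $\varepsilon$ is located up to a factor $\sqrt{\log n}$.

## 5 Proof of Theorems

### 5.1 Theorem 1

*Proof* Fix a column $j$ and put $w_i=\Omega^{(i)}e_j$. These vectors are feasible, because

$$
\|\hat\Sigma^{(i)}w_i-e_j\|_\infty=\|(\hat\Sigma^{(i)}-\Sigma^{(i)})w_i\|_\infty\le dM\le\lambda .
$$

Lemma 1 at level $\infty$ gives $\|b_i\|_1\le\kappa M$. The identity

$$
b_i-w_i=\Omega^{(i)}\big[(\hat\Sigma^{(i)}b_i-e_j)-(\hat\Sigma^{(i)}-\Sigma^{(i)})b_i\big]
$$

then gives $\|b_i-w_i\|_\infty\le M(\lambda+d\kappa M)=t$.

Now clip at this level $t$. Let $b$ and $w$ be corresponding coordinates of $b_i$ and $w_i$. The interval $[b-t,b+t]$ contains $w$, and $Tb$ is its point nearest to zero. Therefore

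$$
|w-Tb|\le\min(|w|,2t)\le|w|^q(2t)^{1-q}.
$$

Lemma 1 at level $t$ gives $\|Pb_i\|_1\le\kappa s_0(2t)^{1-q}$.

The corresponding symmetrized entry $\hat\omega$ has $|\hat\omega|\le|b|$. It also has $|\hat\omega-w|\le t$, since $\Omega^{(i)}$ is symmetric. Hence

$$
|\hat\omega-w|\le\min(t,|b|+|w|)\le|Pb|+|w|^qt^{1-q}.
$$

Summing over the column gives $\|\mathbf E\|_{L_1}\le Ls_0t^{1-q}$. Finally, $\mathbf E$ is symmetric with $Kp$ columns, so

$$
\|\mathbf E\|_2\le\|\mathbf E\|_{L_1},\qquad \|\mathbf E\|_F^2\le Kp\,\|\mathbf E\|_\infty\|\mathbf E\|_{L_1}. \tag{4}
$$

□

### 5.2 Theorem 2

We use Bernstein's inequality (Boucheron, Lugosi and Massart 2013, Theorem 2.10). Suppose $\mathbb E|Z|^l\le\frac{l!}2vc^{l-2}$ for all integers $l\ge2$, and let $\bar Z$ be the mean of $m$ independent copies of $Z$. Then, for $x>0$, with probability at least $1-2e^{-x}$,

$$
|\bar Z-\mathbb EZ|\le\sqrt{2vx/m}+cx/m. \tag{5}
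$$

By Theorem 1, it suffices to bound each covariance error by $d$. Fix a task, omit its index, and write $m\ge n$ for its sample size. To handle the sample mean, append a constant coordinate $X_0=a>0$. For $0\le j,k\le p$, let $S_{jk}$ be the sample average of $X_jX_k$, and put $D=\max_{j,k}|S_{jk}-\mathbb ES_{jk}|$. Since $\hat\Sigma_{jk}=\frac m{m-1}(S_{jk}-S_{0j}S_{0k}/a^2)$,

$$
\|\hat\Sigma-\Sigma\|_\infty\le\frac n{n-1}\Big(D+\frac{D^2}{a^2}+\frac{\|\Sigma\|_\infty}n\Big). \tag{6}
$$

Apart from $X_0^2$, the tasks have $Kp(p+3)/2<2(Kp)^2$ distinct products in all. Applying (5) once for each has total failure probability less than $4(Kp)^2e^{-x}$.

*Proof of (a)* Take $a=\eta^{-1/2}$, $x=(2+\tau_0)\log(Kp)\ge1$ and $y=\sqrt{x/n}$, so that $d=5Cy/\eta$. Condition (C1) gives $C\ge1$ and $\mathbb EX_j^{2l}\le C\,l!\,\eta^{-l}$ for $0\le j\le p$ and $l\ge1$. By Cauchy–Schwarz, $\mathbb E|X_jX_k|^l$ obeys the same bound. In particular $\|\Sigma\|_\infty\le C/\eta$.

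Suppose $y\le1/5$, so that $n\ge25$. Apply (5) with $v=2C/\eta^2$ and $c=1/\eta$. With the stated probability, every task has

$$
D\le(2\sqrt C\,y+y^2)/\eta\le2.2\sqrt C\,y/\eta .
$$

Since $1/n\le y^2$, the right side of (6) is at most $\frac{25}{24}(2.2+1+0.2)\,Cy/\eta\le d$.

If $y>1/5$, the conclusion holds deterministically. Indeed, $\lambda\ge Md\ge M\|\Sigma\|_\infty\ge\|\Sigma\Omega\|_\infty=1$, so the solution of (1) is zero. Then $\|\mathbf E\|_\infty\le M\le t$ and $\|\mathbf E\|_{L_1}\le s_0t^{1-q}$, and (4) applies. □

*Proof of (b)* Take $r=4\gamma+4+\delta$, $a=C^{-1/r}$, $x=(2+\tau_0/2)\log(Kp)$ and $v=\theta_0+1$. Every centered product $Y=X_jX_k-\mathbb EX_jX_k$, including those with $j=0$, has $\mathbb EY^2\le v$. Also $1\le v\le1+C^{4/r}$ and $\|\Sigma\|_\infty\le C^{2/r}$.

We may assume that $n$ is large and $K\le n^{\delta/8}$, since otherwise the claim is vacuous for a suitable implied constant. Then $1\le x=O(\log n)$.

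Let $u=m^{1/4-\delta/(8r)}$ and $A=\{\max_{1\le j\le p}|X_j|\le u\}$. Markov's inequality gives

$$
\mathbb P(A^c)\le pCu^{-r}\le c_1Cm^{-1-\delta/8}.
$$

So, outside probability $c_1CKn^{-\delta/8}$, each $Y$ agrees with $Z=Y\mathbf 1_A$ on every observation of every task. For large $n$ we have $|Z|\le2u^2$ and $\mathbb EZ^2\le v$. By Cauchy–Schwarz,

$$
|\mathbb EZ|=|\mathbb EY\mathbf 1_{A^c}|\le\sqrt{v\,\mathbb P(A^c)}=o(n^{-1/2}).
$$

Apply (5) to $Z$ with $c=2u^2$, for which $cx/m=o(n^{-1/2})$. Outside a further probability $4(Kp)^{-\tau_0/2}$, every task has

$$
D\le(1+o(1))\sqrt{(4+\tau_0)v}\,\rho .
$$

Since $\rho\to0$ and $1/n=o(\rho)$, the right side of (6) obeys a bound of the same form. For large $n$ it is therefore at most $\sqrt{(5+\tau_0)v}\,\rho=d$. □

### 5.3 Corollary 1

*Proof* We have $\kappa\le3/\bar\varepsilon$, so $L\le(1+3\cdot2^{1-q})/\bar\varepsilon\le c_q/\bar\varepsilon$. It remains to check $Md\le\bar\varepsilon\lambda$, which gives both $\lambda\ge Md$ and $t\le4M\lambda$. In case (b) this is an equality.

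In case (a), use $(\alpha+\beta)^2\ge\alpha^{1/2}\beta^{3/2}$ with $\alpha=2+\tau_0$ and $\beta=\eta^{-1}e^2C^2$. Since $\eta^{-1}\ge4$, $C\ge1$ and $64e^3>1250$,

$$
C_0\ge64e^3C\eta^{-1}\sqrt{2+\tau_0}\ge250\,d/\rho .
$$

Thus $Md\le C_0M\rho/250\le\bar\varepsilon\lambda$. □

### 5.4 Theorem 3

*Proof of (a)* We use Fano's inequality (Cover and Thomas 2006) in the following form. If $J\ge2$ laws each have Kullback–Leibler divergence at most $h$ from a fixed law, then every test among them has average error probability at least $1-(h+\log2)/\log J$.

Start from $\Omega^{(1)}=\dots=\Omega^{(K)}=I$. Form $J=Kp$ alternatives by raising a single diagonal entry to $1+\rho\le2$. Each alternative has divergence

$$
\frac n2\Big(\log(1+\rho)-\frac\rho{1+\rho}\Big)\le\frac{n\rho^2}4=\frac{\log J}4
$$

from the starting law. As $J\ge16$, every test errs with probability at least $1/2$ under some alternative. The alternatives are at mutual entrywise distance $\rho$. So the test that picks the alternative nearest to the estimate errs only if the estimation error is at least $\rho/2$. □

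*Proof of (b)* Consider column $j=1$. By Sects. 5.1 and 5.2, the true columns $w_1=e_1$ and $w_2=2e_1$ are feasible with probability tending to one.

Let $\mathbf X^{(1)},\mathbf X^{(2)}$ be the data matrices. Stack $\mathbf X^{(1)}w_1$ and $\mathbf X^{(2)}w_2$ into a vector $g$, so that $\mathbb E\|g\|_2^2=3n$. Stack columns $2,\dots,p$ of the data into a $2n\times(4n+1)$ matrix $\mathbf G$. It is standard Gaussian and independent of $g$.

A standard Gaussian $k\times l$ matrix with $l>k+1$ satisfies $\mathbb E(\mathbf G\mathbf G^T)^{-1}=I/(l-k-1)$ (Muirhead 1982). Hence the vector

$$
\xi=\big(0,\ \mathbf G^T(\mathbf G\mathbf G^T)^{-1}g\big)\in\mathbb R^p
$$

has $\mathbb E\|\xi\|_2^2=3/2$, and so $\mathbb E\|\xi\|_1\le\sqrt{3p/2}$.

By construction $\mathbf X^{(i)}\xi=\mathbf X^{(i)}w_i$, and thus $\hat\Sigma^{(i)}\xi=\hat\Sigma^{(i)}w_i$. So $(\xi,\xi,\xi)$ is feasible in (1) whenever the true columns are. In that case every minimizer satisfies $\|b_1-b_2\|_1\le2\varepsilon\|\xi\|_1$, which tends to zero in probability. Symmetrization leaves the diagonal unchanged, and the true $(1,1)$ entries differ by $1$. At least one of them is therefore estimated with error $1/2-o_{\mathbb P}(1)$ or more. □

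## 6 Conclusions

The convergence of SIMULE follows from one clipping inequality and Bernstein's inequality. The proof applies to every $K$ and every $\varepsilon>0$. Over the class $\mathcal U$ the rate is governed by the per-task sample size, so a gain from pooling requires an assumption that relates the tasks. We do not claim that the dependence on $\varepsilon$ in the spectral and Frobenius bounds is optimal.
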